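# Minimax rates for surrogate-assisted inference with a low-dimensional weighting function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey outcomes are often missing for reasons too complicated to model. Park, Liang, Zhao and Zhong (2022) showed that an informative surrogate allows the propensity to be replaced by a ratio of two smooth functions of a $d$-dimensional index. Their guarantee depends on the imputation error $n^{-\gamma_d}$, the smoothness $\nu$ of the two functions, and a margin exponent $\gamma_m$ for the denominator. We determine how far it can be improved for one coefficient of a linear working model, with bounded data, a given index, and an imputation model of which only the error bound is known. When the ratio is bounded, as they assume, we find the minimax exponent for all $0<\gamma_d<1/2$ and all $\nu,\gamma_m>0$. Uniform root-$n$ inference is possible if $\gamma_d+\min\{\nu/d,\,(1+\gamma_m)\nu/(2\nu+d)\}>1/2$, and impossible if the inequality is reversed. When simple poles are allowed and $\nu\ge d$, the exponent is $(1+\gamma_d)/3$, even under strict positivity. The lower bounds use the fact that this model imposes no smoothness on the response rate given the index.

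## 1 Introduction

Only a fraction of patients return surveys about their recovery, and who responds can depend on many clinical and social variables. The usual remedy combines an imputation model with an estimated response propensity. It gives root-$n$ inference when the product of their errors is $o(n^{-1/2})$ (Chernozhukov et al., 2018). This condition is hard to meet when the propensity is complex.

Park et al. (2022) avoid the propensity by using a surrogate that makes the outcome depend on a $d$-dimensional index. They debias the imputed estimate with a ratio of two $\nu$-smooth functions of that index. The denominator is a signed moment, so it can vanish even when every patient is likely to respond. They assume that the ratio is bounded and that the denominator satisfies a margin condition with exponent $\gamma_m$. With the best bandwidth, their requirement on the imputation error $n^{-\gamma_d}$ becomes

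$$\gamma_d+\frac{\gamma_m}{2+\gamma_m}\min\Big\{\frac{\nu}{2\nu+d},\,\gamma_d\Big\}>\frac12. \tag{1}$$

It is natural to ask whether these restrictions belong to the estimator or to the problem.

Existing minimax theory does not answer this question. Robins et al. (2009, 2017) study Hölder-smooth nuisance functions with a propensity bounded away from zero. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) prove that first-order debiasing is optimal when only error bounds are known. Faster rates follow from smoothness of auxiliary regressions (Bonvini et al., 2024), or from information about the learner class (Gu et al., 2026; Hu and Simchi-Levi, 2026). These results do not treat a smooth denominator that approaches zero. Unbounded weights are known to slow estimation under weak overlap (Khan and Tamer, 2010; Mou et al., 2023), but here overlap can be strong.

In this work, we find the minimax exponent for a least-squares coefficient with a given index, under uniform versions of the assumptions of Park et al. The sharp replacement for (1), apart from the case of equality, is

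$$\gamma_d+\min\Big\{\frac{\nu}{d},\,\frac{(1+\gamma_m)\nu}{2\nu+d}\Big\}>\frac12. \tag{2}$$

For $\gamma_m=1$ and $\nu\ge d/2$, any $\gamma_d>0$ suffices, whereas (1) needs at least $\gamma_d>3/8$. The margin condition nevertheless cannot be discarded. Neither can boundedness of the ratio: a simple pole forces an error of order $n^{-(1+\gamma_d)/3}$, even if the ratio is known. As a by-product, we address their question of whether another member of their class of weighting functions could lower the variance or avoid negative weights. At a law with a binary outcome and probabilities bounded away from zero and one, no other member is compatible with uniform root-$n$ accuracy where the denominator is nonzero.

Several of our tools have precedents. Undersmoothing on independent folds is due to Newey and Robins (2018), and our series correction is related to higher-order influence functions (Robins et al., 2017). The lower bounds combine random signs, as in Robins et al. (2009), with moment matching (Lepski et al., 1999; Cai and Low, 2011). The term $\nu/d$ in (2) is the analogue of the threshold of Robins et al. The other term has the form of the classification exponent of Audibert and Tsybakov (2007). Our by-product is in the spirit of Young and Shah (2024), who show that assuming only selected conditional means to be estimable restricts the usable influence functions. To our knowledge, the margin and pole regimes for this problem, and the joint minimax exponent, are new.

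Section 2 constructs the estimator and Section 3 states the upper and lower bounds. Section 4 gives an example, and Section 5 discusses limitations. All proofs are in the Supplemental Materials below.

## 2 Method

Let $X\in\mathbb R^p$ be the covariates, $Z$ the surrogate, and $W=(Z,X^\top)^\top$. We observe $n$ independent copies of $(W,R,RY)$, where $R$ indicates that $Y$ is observed. We assume

$$Y\perp R\mid W,\qquad Y\perp W\mid U,\qquad U=\Gamma^\top W\in\mathcal U=[-1/2,1/2]^d,$$

with $d<p$ fixed. Except in Corollary 2, $\Gamma$ is given. Write $g(U)=E[Y\mid W]$ and $\pi(W)=P(R=1\mid W)$, and let $\eta$ be the density of $U$.

The target is the first coordinate of $\beta^*=E[XX^\top]^{-1}E[XY]$. Let $a=X^\top v$ be the residual from the population regression of $X_1$ on the other covariates, and let $I=E[a^2]$. Define

$$A(u)=E[a\mid U=u]\,\eta(u),\qquad J(u)=E[Ra\mid U=u]\,\eta(u),\qquad w_*=A/J,$$

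with $w_*=0$ where $J=0$. Then $\beta_1^*=I^{-1}\int Ag$. In the notation of Park et al., $J=\rho J_1$, $A=\rho J_1+(1-\rho)J_0$ and $w_*=\pi_*^{-1}$.

Suppose that an imputation model $\hat g$ has error at most $r=n^{-\gamma_d}$. Correcting $I^{-1}\int A\hat g$ by $I^{-1}E[Rw(U)a\{Y-\hat g(U)\}]$ leaves the bias

$$I^{-1}\int (wJ-A)(g-\hat g).$$

This expression is linear in $w$. We therefore construct an estimate of $w_*$ with very small bias, and allow its pointwise variance to be large.

### 2.1 First step: locating the small denominators

Set

$$s=\frac{\nu}{2\nu+d},\qquad \zeta=\min\Big\{s,\frac{1-2\gamma_d}{2+\gamma_m}\Big\},\qquad c_n=n^{-\zeta+2\epsilon},$$

where $0<\epsilon<\zeta/2$ is fixed. Let $\Delta=n^{-1/2}\log n$ and $\mathcal U_n=[-1/2+\Delta,1/2-\Delta]^d$.

Take a bounded kernel $K$ supported on $[0,1]^d$, with integral one and vanishing moments of degrees $1,\dots,\lceil\nu\rceil-1$. Put $K_{h,u}(x)=h^{-d}K\{D_u(x-u)/h\}$. Here $D_u$ is diagonal, with $k$th entry $-1$ if $u_k\ge0$ and $+1$ otherwise, so that the window points into the cube.

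Let $\hat v$ be the least-squares estimate of $v$, and let $\hat a=X^\top\hat v$. Writing $\hat E$ for the average over a fold, define

$$\hat A_h(u)=\hat E[\hat aK_{h,u}(U)],\qquad \hat J_h(u)=\hat E[R\hat aK_{h,u}(U)].$$

Divide $\mathcal U_n$ into $n^d$ equal cubes. On each cube, let $\tilde J$ be the value of $\hat J_h$ at its centre, with $h=n^{-1/(2\nu+d)}$. Put $t(u)=|\tilde J(u)|$ and retain the set $\mathcal K=\{u\in\mathcal U_n:t(u)>c_n\}$.

### 2.2 Second step: a nearly unbiased weighting function

At $u\in\mathcal K$, use two bandwidths that depend on $t=t(u)$:

$$h=(n^{1-2\epsilon}t^2)^{-1/d},\qquad b=(n^2r^2t^{2+\gamma_m})^{-1/(2\nu+d)}. \tag{3}$$

Let $M=\lceil1/\epsilon\rceil$. From $M$ independent copies of $\hat J_h$, estimate $1/J$ by

$$\hat H=\frac1{\tilde J}\sum_{k=0}^M\prod_{l=1}^k\Big(1-\frac{\hat J_h^{(l)}}{\tilde J}\Big).$$

Construct $\hat H'$ in the same way from $M$ further copies. Our weighting function is

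$$\hat w=\hat w_1+\hat H'(\hat A_b-\hat w_1\hat J_b),\qquad \hat w_1=\hat A_h\hat H, \tag{4}$$

on $\mathcal K$, and zero elsewhere.

**Remark 1.** The bandwidth $h$ is nearly the smallest at which $J$ can be estimated with small relative error. The second term in (4) is a Newton step. It reduces the relative bias of $\hat w_1$ to second order, and it can use a bandwidth at which most windows contain no observations.

### 2.3 Implementation

Split the sample into $2M+5$ equal folds. The first gives $\hat v$ and the second gives $\tilde J$. The next $2M$ give $\hat H$ and $\hat H'$. One further fold gives $\hat A_h$, and another gives $(\hat A_b,\hat J_b)$.

On the last fold, let $\hat\beta$ be the least-squares coefficient of $\hat g(U)$ on $X$, and compute

$$\hat\beta_1+\hat E\big[R\hat w(U)\hat a\{Y-\hat g(U)\}\big]\big/\hat E[\hat a^2]. \tag{5}$$

The estimator $\tilde\beta_1$ averages (5) over the cyclic rotations of the folds. Any undefined quantity is set to zero.

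## 3 Theoretical properties

Fix $0<\gamma_d<1/2$, $\nu>0$, $\gamma_m>0$, $\kappa\in[0,1]$ and a constant $L$. The Hölder norm of order $\nu$ bounds the derivatives up to order $\lceil\nu\rceil-1$, and the Hölder seminorm of the remaining order of the highest derivatives.

**Assumption 1.** We have $\|W\|\le L$ and $|Y|\le L$. The eigenvalues of $E[XX^\top]$ are at least $1/L$. On $\mathcal U$, $1/L\le\eta\le L$ and $P(R=1\mid U)\ge1/L$.

**Assumption 2.** The given function $\hat g$ satisfies $\|\hat g-g\|_\infty\le r=n^{-\gamma_d}$.

**Assumption 3.** The functions $A$ and $J$ have Hölder norms of order $\nu$ at most $L$, and $|A|\le L|J|^\kappa1\{J\ne0\}$ almost everywhere.

**Assumption 4.** For all $t>0$, $\mathrm{Leb}\{0<|J|\le t\}\le Lt^{\gamma_m}$.

With $\kappa=1$, these are uniform versions of Assumptions 1–4 of Park et al. for a given index. By Assumption 1, it is immaterial whether the margin condition is stated for $J$ or for $E[a\mid U,R=1]$. Smaller values of $\kappa$ permit poles, and $\kappa=0$ only requires the ratio to be well defined.

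Let $\mathcal P_n$ denote this model. Estimators may use $\Gamma$, $\hat g$ and all the constants. A statement is *uniform* if it holds along every sequence of members of $\mathcal P_n$. Define

$$e_1=\gamma_d+2s(1-\gamma_d),\qquad e_2=\gamma_d+(\gamma_m+\kappa)s,\qquad e_3=\gamma_d+(\gamma_m+\kappa)\frac{1-2\gamma_d}{2+\gamma_m},$$

and put $e_*=\min\{1/2,e_1,e_2,e_3\}$.

**Theorem 1.** *Under Assumptions 1–4, uniformly,*

$$\tilde\beta_1-\beta_1^*=O_p\big(n^{-e_*+2(\gamma_m+\kappa)\epsilon}\log^2n\big).$$

*If $\min(e_1,e_2,e_3)>1/2$ and $\epsilon$ is small enough, then, uniformly,*

$$\tilde\beta_1-\beta_1^*=\frac1n\sum_{i=1}^n\varphi_i+o_p(n^{-1/2}),\qquad \varphi=\frac aI\big[g(U)-X^\top\beta^*+Rw_*(U)\{Y-g(U)\}\big]. \tag{6}$$

*If also $E\varphi^2$ is bounded away from zero, Wald intervals based on the plug-in values of $\varphi$ have asymptotically nominal coverage, uniformly.*

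The next theorem shows that $e_*$ cannot be improved.

**Theorem 2.** *Let $L$ be sufficiently large, and suppose that*

$$\gamma_m+2\kappa\ge2,\quad\text{or}\quad\gamma_m\nu\le d,\quad\text{or}\quad(\kappa,\gamma_m)=(0,1). \tag{7}$$

*Then, for every $\epsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal P_n}P\big(|T-\beta_1^*|\ge n^{-e_*-\epsilon}\big)\ge\frac15,$$

*where the infimum is over all estimators. The bound holds even if $Y$ is binary, the law of $W$ is known, and $1/4\le\pi\le3/4$.*

**Remark 2.** The three exponents have different sources. The exponent $e_1$ comes from fine fluctuations of $J$ where $J$ is large. The exponent $e_2$ comes from the region where $J$ is smaller than its own estimation error. The exponent $e_3$ comes from the region where $J$ is too small to reveal $g$, and it is present even when $A$ and $J$ are known. Condition (7) is needed only for $e_3$, and it always holds when $\kappa=1$.

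Direct calculation gives

$$e_1>\tfrac12\iff\gamma_d+\nu/d>\tfrac12,\qquad e_3>\tfrac12\iff\gamma_m+2\kappa>2, \tag{8}$$

and likewise with the inequalities reversed. Theorems 1 and 2 therefore give the following threshold.

**Corollary 1.** *Let $\kappa=1$ and let $L$ be sufficiently large. The minimax exponent over $\mathcal P_n$ is $\min\{1/2,e_1,e_2\}$. Expansion (6) holds under (2) for small $\epsilon$. If the inequality in (2) is reversed, no estimator is uniformly root-$n$ consistent.*

For example, when $d=4$ and $\nu=2$, the exponent $\gamma_d$ must exceed the following values.

| | $\gamma_m=1/4$ | $\gamma_m=1/2$ | $\gamma_m=1$ |
|---|---|---|---|
| Condition (1) | $17/36$ | $9/20$ | $5/12$ |
| Sharp threshold | $3/16$ | $1/8$ | $0$ |

The improvement survives estimation of the index under additional regularity. We claim no lower bound under these additional conditions.

**Corollary 2.** *Fix a law satisfying Assumptions 1, 3 and 4, with $\min(e_1,e_2,e_3)>1/2$. Compute $\hat\Gamma$ and $\hat g$ on the first fold, and suppose that:*

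*(a) $\hat\Gamma$ is asymptotically linear, with a mean-zero, square-integrable influence function $\psi$;*

*(b) $g$ extends to a $C^1$ function on a neighbourhood of $\mathcal U$, on which $\sup|\hat g-g|=O_p(r)$;*

*(c) for $\Gamma'$ near $\Gamma$, the density of $\Gamma'^\top W$ is at most $L$, and replacing $\Gamma$ by $\Gamma'$ changes $A$ and $J$ by at most $L\|\Gamma'-\Gamma\|$ at points of $\mathcal U$ farther than $L\|\Gamma'-\Gamma\|$ from its boundary.*

*For small $\epsilon$, the estimator using $\hat\Gamma^\top W$ in place of $U$ satisfies (6) with influence function $\varphi+\mathrm{tr}(B^\top\psi)$, where*

$$B=I^{-1}E\big[\{1-Rw_*(U)\}\,a\,W\nabla g(U)^\top\big].$$

Finally, consider the other weighting functions characterized by Park et al. These are the solutions $\omega(W)$ of $E[R\omega a\mid U]=E[a\mid U]$, and they include the true inverse propensity when it exists.

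**Theorem 3.** *Let $P_0$ satisfy Assumptions 1, 3 and 4, with binary $Y$ and with $\pi,g\in[2/L,1-2/L]$. Take $\hat g$ to be its link function. Let $\omega$ be a solution as above with $E[\omega^2a^2]<\infty$. Suppose that an estimator satisfies (6) under $P_0$ with $\omega$ in place of $w_*$, and is uniformly root-$n$ consistent over $\mathcal P_n$. Then $\omega a=w_*(U)a$ almost surely on $\{J(U)\ne0\}$.*

## 4 An example

Let $U$ be uniform on $\mathcal U$, with $Z=U_1$ and $X_k=U_k$ for $2\le k\le d$. Let $X_1\in\{-1,1\}$ satisfy

$$E[X_1\mid U]=\alpha U_1,\qquad 0<\alpha\le1, \tag{9}$$

and let the remaining covariates be independent random signs. Then $X_1$ is centred and independent of the other covariates. Hence $a=X_1$, $I=1$ and $A(u)=\alpha u_1$.

Take $\alpha=1$ and the propensity $\pi_0=1/2+\lambda X_1$. Then

$$J(u)=\frac{u_1}{2}+\lambda,\qquad w_*(u)=\frac{2u_1}{u_1+2\lambda}.$$

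At $\lambda=0$ the outcome is missing completely at random and $w_*=2$ almost everywhere. For $1/4<\lambda<1/2$ the weight is bounded, but negative for half of the population. Theorem 3 shows that these negative weights cannot be removed by choosing another solution. For arbitrarily small $\lambda>0$ the weight has a pole, with the following consequence.

**Proposition 1.** *Fix $0<\lambda\le1/8$, and let $0<\vartheta_n\le1/8$ satisfy $\sqrt n\,r\vartheta_n\to\infty$. Consider all laws with binary $Y$, the above covariate distribution and the above $J$, such that $\|\pi-\pi_0\|_\infty\le\vartheta_n$ and $\|g-1/2\|_\infty\le r$. There is $c>0$ such that, for large $n$, every estimator has error at least $c(r\vartheta_n/n)^{1/3}$ with probability at least $1/5$ under one of these laws.*

Thus, at this pole, root-$n$ estimation requires $r\vartheta_n=O(n^{-1/2})$. This is the product condition that the weighting function was designed to avoid. With $\vartheta_n=1/8$, the lower bound has order $n^{-(1+\gamma_d)/3}$. Theorem 1 attains this exponent with $\kappa=0$, $\gamma_m=1$ and $\nu\ge d$.

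## 5 Discussion

For a linear working model with a given index, the rate condition of Park et al. can be weakened substantially. The margin exponent and the poles of their weighting function, however, reflect real limits of the model.

These limits depend on which functions are assumed smooth. If $P(R=1\mid U)\eta$ is also smooth, the correction $R\,E[a\mid U]\{Y-\hat g(U)\}/P(R=1\mid U)$ becomes available. It has no small denominator, and our lower bounds do not apply. This happens, for example, if $X$ contains an intercept and Assumption 3 is imposed for every coefficient at once.

Several questions remain. First, we determine exponents only, so subpolynomial factors and the case of equality in (2) are open. Second, for unbounded ratios outside (7) we give only an upper bound. Third, we have not treated nonlinear working models, or adaptation to unknown $(\gamma_d,\nu,\gamma_m)$.

## Supplemental Materials

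Throughout, $\gamma=\gamma_m$ and $n$ is large. The constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters.

### S1 Properties of the estimated weighting function

Let $U'$ be the index used by the estimator, so that $U'=U$ except in Corollary 2. Conditionally on the first fold, let $A'$ and $J'$ be defined as $A$ and $J$, with $(\hat a,U')$ in place of $(a,U)$. Let $\mathcal E$ be the event that:

1. $\|\hat v-v\|\le1$ and $U'$ has density at most $L$;
2. $|A'-A|+|J'-J|\le\Delta$ almost everywhere on $\mathcal U_n$;
3. $|\tilde J-J|\le n^{-\epsilon}c_n$ on $\mathcal U_n$.

When $U'=U$, the first two conditions hold with probability tending to one, because $\hat v-v=O_p(n^{-1/2})$ uniformly. For $u\in\mathcal U_n$ and any bandwidth $h\le1/4$, the kernel window lies in $\mathcal U_n$. Under the first two conditions, Taylor's formula and the density bound give

$$|E\hat J_h(u)-J(u)|\lesssim h^\nu+\Delta,\qquad \mathrm{Var}\,\hat J_h(u)\lesssim(nh^d)^{-1}, \tag{S1}$$

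and the same holds for $\hat A_h$.

Bernstein's inequality at the $n^d$ centres then gives $\sup_{\mathcal U_n}|\tilde J-J|\lesssim n^{-s}\log n$ with probability tending to one. Here we use that $J$ varies by $O(n^{-\min(\nu,1)})=O(n^{-s})$ within each cube. Since $n^{-\epsilon}c_n\ge n^{-s+\epsilon}$, we have $P(\mathcal E)\to1$ uniformly.

Put

$$\varrho=r(nr)^{-2s}+rc_n^{\gamma+\kappa}=n^{-e_1}+n^{-\min(e_2,e_3)+2(\gamma+\kappa)\epsilon}.$$

**Lemma 1.** *Condition on the first two folds and suppose that $\mathcal E$ holds. Then:*

*(a) $E\int\hat w^2\lesssim(1+n\varrho^2)\log n$.*

*(b) For every fixed measurable $\delta$ with $|\delta|\le r$,*

$$E\Big\{\int_{\mathcal U_n}(\hat wJ'-A)\delta\Big\}^2\lesssim(\varrho^2+r^2/n)\log^3n.$$

*(c) If $\gamma+2\kappa>2$ and $n\varrho^2\log n\to0$, then $E\int(\hat w-w_*)^2\to0$ uniformly.*

**Proof.** *Step 1: integrals over $\mathcal K$.* On $\mathcal K$ we have $t\asymp|J|\lesssim1$ and $|A|\lesssim t^\kappa$. Define

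$$x_h=h^\nu/t,\qquad x_b=b^\nu/t,\qquad x_\Delta=\Delta/t,\qquad \Upsilon=(nb^dt^2)^{-1}.$$

By (3), $(nh^dt^2)^{-1}=n^{-2\epsilon}$ and

$$x_h=\Big(\frac{n^{-s(1-2\epsilon)}}t\Big)^{(2\nu+d)/d},\qquad x_b=\frac{n^{-s}}t(nr^2t^{2+\gamma})^{-s},\qquad \Upsilon=nr^2t^{2+\gamma}x_b^2.$$

The definition of $c_n$ gives $c_n\ge n^{-s+2\epsilon}$ and $nr^2c_n^{2+\gamma}\ge1$. Hence $x_h,x_b,x_\Delta\le n^{-\epsilon}$ for $t\ge c_n$. In particular, both bandwidths tend to zero uniformly on $\mathcal K$. At $t=1$ we have $x_h^2\le x_b=(nr)^{-2s}$, because $\epsilon\le s$.

Let $F(t)$ be a positive multiple of a fixed power of $t$. Splitting $\mathcal K$ into dyadic levels of $t$ and applying Assumption 4 gives

$$\int_{\mathcal K}F\{t(u)\}\,du\lesssim\{F(1)+c_n^\gamma F(c_n)\}\log n.$$

Since $c_n^{\gamma+2\kappa-2}\le nr^2c_n^{2\gamma+2\kappa}\le n\varrho^2$, we obtain

$$\begin{aligned}
\int_{\mathcal K}t^{2\kappa-2}&\lesssim(1+n\varrho^2)\log n,\\
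\int_{\mathcal K}t^{2\kappa-2}\Upsilon&\lesssim n\varrho^2\log n,\\
r\int_{\mathcal K}t^\kappa(x_h^2+x_b)&\lesssim\varrho\log n.
\end{aligned}\tag{S2}$$

*Step 2: pointwise mean squared error.* Fix $u\in\mathcal K$, and let $\|\cdot\|_2$ denote the conditional $L_2$ norm of a random variable. By (S1), each factor $1-\hat J_h^{(l)}/\tilde J$ has norm $O(n^{-\epsilon})$. Independence gives $\|J\hat H-1\|_2\lesssim n^{-\epsilon}$, and likewise for $\hat H'$.

Also $\|\hat A_h-A\|_2\lesssim tn^{-\epsilon}$, so $\|\hat w_1-w_*\|_2\lesssim t^{\kappa-1}n^{-\epsilon}$. The errors of $\hat A_b$ and $\hat J_b$ have norms $\lesssim t(n^{-\epsilon}+\Upsilon^{1/2})$. The identity

$$\hat A_b-\hat w_1\hat J_b=(\hat A_b-A)-\hat w_1(\hat J_b-J)-(\hat w_1-w_*)J$$

and independence now yield

$$\|\hat w-w_*\|_2\lesssim t^{\kappa-1}(n^{-\epsilon}+\Upsilon^{1/2}). \tag{S3}$$

Thus $\|\hat w\|_2\lesssim\Omega:=t^{\kappa-1}(1+\Upsilon)^{1/2}$, and (a) follows from (S2).

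Under the conditions of (c), (S2) and (S3) show that the integral over $\mathcal K$ tends to zero. Because $2(1-\kappa)<\gamma$, Assumptions 3 and 4 also give

$$\int|w_*|^{2+\epsilon'}\lesssim1\quad\text{for some }\epsilon'>0. \tag{S4}$$

The part of $\mathcal U\setminus\mathcal K$ on which $w_*\ne0$ has measure $O(c_n^\gamma+\Delta)$. Hölder's inequality completes the proof of (c).

*Step 3: bias.* Summing a geometric series gives

$$H:=E\hat H=E\hat H'=\frac{1-(1-E\hat J_h/\tilde J)^{M+1}}{E\hat J_h}.$$

The power in the numerator is $O(n^{-1})$, so $|1-HJ|\lesssim x_h+x_\Delta$. For $w_1=E\hat w_1=H\,E\hat A_h$, it follows that $|Jw_1-A|\lesssim t^\kappa(x_h+x_\Delta)$ and $|w_1|\lesssim t^{\kappa-1}$. By independence,

$$JE\hat w-A=(1-HJ)(Jw_1-A)+HJ\{(E\hat A_b-A)-w_1(E\hat J_b-J)\}.$$

Together with $|J'-J|\le\Delta$, this gives

$$|J'E\hat w-A|\lesssim t^\kappa(x_h^2+x_b+x_\Delta)\quad\text{almost everywhere on }\mathcal K.$$

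On $\mathcal U_n\setminus\mathcal K$ we have $|J|\le2c_n$, so the integral of $|A|$ over this set is $O(c_n^{\gamma+\kappa})$. By (S2) and the Cauchy–Schwarz inequality,

$$\Big|E\int_{\mathcal U_n}(\hat wJ'-A)\delta\Big|\lesssim\varrho\log n+r\Delta\Big(\int_{\mathcal K}t^{2\kappa-2}\Big)^{1/2}. \tag{S5}$$

*Step 4: variance of the integral.* The value

$$\hat w(u)=\hat A_h\hat H(1-\hat H'\hat J_b)+\hat H'\hat A_b$$

is affine in the kernel estimates from any one fold, with coefficients independent of that fold. Each coefficient has $L_2$ norm $O(\Omega/t)$. Indeed, the partial derivatives of $\hat H$ and $\hat H'$ have norm $O(t^{-2})$, while Step 2 gives

$$\|\hat A_h\|_2\lesssim t^\kappa,\qquad \|\hat H\|_2+\|\hat H'\|_2\lesssim t^{-1},$$

$$\|\hat J_b\|_2\lesssim t(1+\Upsilon)^{1/2},\qquad \|\hat A_b\|_2\lesssim t^\kappa(1+\Upsilon)^{1/2}.$$

Define

$$\bar K(u,x)=h(u)^{-d}1\{\|x-u\|_\infty\le h(u)\}+b(u)^{-d}1\{\|x-u\|_\infty\le b(u)\}.$$

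We have $E\bar K(u,U')\lesssim1$. Moreover, $\bar K(u,x)\le2\min(n^C,\|x-u\|_\infty^{-d})$ for a constant $C$, so $\sup_x\int_{\mathcal K}\bar K(u,x)\,du\lesssim\log n$.

Use $|J'|\lesssim t$ and apply, in order, the Efron–Stein, Minkowski and Cauchy–Schwarz inequalities. This gives

$$\mathrm{Var}\int\hat wJ'\delta\lesssim\frac{r^2}nE\Big\{\int_{\mathcal K}\bar K(u,U')\Omega(u)\,du\Big\}^2\lesssim\frac{r^2\log n}n\int_{\mathcal K}\Omega^2.$$

Combining this with (S2) and (S5) proves (b). ∎

### S2 Proof of Theorem 1

Consider one rotation of the folds, and put $\delta=g-\hat g$. We have

$$\hat\beta-\beta^*=\hat E[XX^\top]^{-1}\hat E[X(\hat g-X^\top\beta^*)].$$

The last average is $O_p(r)$, and the first row of $E[XX^\top]^{-1}$ is $v^\top/I$. Also $\int_{\mathcal U\setminus\mathcal U_n}|A\delta|\lesssim r\Delta=o(n^{-1/2})$. Hence

$$I(\hat\beta_1-\beta_1^*)=\hat E[a(g-X^\top\beta^*)]-\int_{\mathcal U_n}A\delta+o_p(n^{-1/2}). \tag{S6}$$

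Let $C_n$ be the numerator of the correction in (5). Given the other folds, it has mean $\int\hat wJ'\delta$ and variance $O(n^{-1}\int\hat w^2)$. Parts (a) and (b) of Lemma 1 give

$$C_n=\int_{\mathcal U_n}A\delta+O_p\{(n^{-1/2}+\varrho)\log^2n\}.$$

In particular $C_n=o_p(1)$. Since $\hat E[\hat a^2]=I+O_p(n^{-1/2})$, replacing the denominator in (5) by $I$ costs $o_p(n^{-1/2})$. Adding (S6) proves the first assertion.

If $\min(e_1,e_2,e_3)>1/2$, choose $\epsilon$ so that $\varrho=O(n^{-1/2-c})$ for some $c>0$. By (8), Lemma 1(c) applies. The summand of $C_n$ then differs from $Rw_*a(Y-g)$ by $o_p(1)$ in conditional $L_2$ norm. With Lemma 1(b), this gives

$$C_n=\int_{\mathcal U_n}A\delta+\hat E[Rw_*a(Y-g)]+o_p(n^{-1/2}).$$

Adding (S6) and averaging over the rotations proves (6).

By (S4), $\varphi$ has a uniformly bounded moment of order $2+\epsilon'$. The central limit theorem for $\varphi$ and the law of large numbers for $\varphi^2$ therefore hold uniformly. By Lemma 1(c) and Markov's inequality, the plug-in values satisfy $\hat E(\hat\varphi-\varphi)^2=o_p(1)$. This proves the coverage statement. ∎

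### S3 Proof of Corollary 2

Take $U'=\hat\Gamma^\top W$. Conditions (a) and (c) give the first two parts of $\mathcal E$ with probability tending to one, and the third follows as before. Lemma 1(b) applies after rescaling $\delta$, whose supremum norm is $O_p(r)$.

Put $D=g(U')-g(U)$. Uniformly in $W$,

$$D=W^\top(\hat\Gamma-\Gamma)\nabla g(U)+o_p(n^{-1/2}).$$

We have $g(U)-\hat g(U')=\delta(U')-D$. With expectations conditional on the training folds, we also have $E[a\delta(U')]=\int_{\mathcal U_n}A\delta+O_p(r\Delta)$. Thus (S6) gains the term $E[aD]$, and the conditional mean of $C_n$ gains the term $-E[R\hat w(U')\hat aD]$.

Extend $w_*$ by zero and approximate it in $L_2(\mathbb R^d)$ by continuous functions of compact support. Since $U$ and $U'$ have bounded densities, this and Lemma 1(c) show that $\hat w(U')-w_*(U)$ is $o_p(1)$ in conditional $L_2$ norm. The centred terms are therefore as in Section S2.

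The two new terms sum to $I\,\mathrm{tr}\{B^\top(\hat\Gamma-\Gamma)\}+o_p(n^{-1/2})$. Each fold supplies $\hat\Gamma$ exactly once, so averaging over the rotations proves the result. ∎

### S4 A reduction for the lower bounds

The next lemma shows that fine oscillations of the propensity can hide a change in the link without altering $A$ or $J$.

**Lemma 2.** *Fix $\Gamma$ and a law of $W$ as in Assumption 1. Let $\pi(W)$, $q(W)$, $g(U)$ and $k(U)$ satisfy*

$$E[aq\mid U]=0,\qquad 0\le\pi\pm q\le1,\qquad 0\le g\pm k\le1.$$

*For measurable $\xi:\mathcal U\to\{-1,1\}$, let $P_\xi$ have a binary outcome, propensity $\pi+\xi(U)q$ and link $g+\xi k$. Let $\bar P$ be the observed-data law with the same law of $W$ and*

$$\bar P(R=1\mid W)=\pi,\qquad \bar P(R=1,Y=1\mid W)=\pi g+qk.$$

*Put $\theta=I^{-1}\int Ag$. Every $P_\xi$ has $J=E[\pi a\mid U]\eta$, and for every estimator $T$ and $x>0$,*

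$$\sup_\xi P_\xi\{|T-\beta_1^*(P_\xi)|\ge x\}\ge\bar P(|T-\theta|>x).$$

**Proof.** The claim about $J$ follows from $E[aq\mid U]=0$. Divide $\mathcal U$ into $m^d$ equal cubes, and give $\xi$ independent uniform signs on them. With probability at least $1-Ln^2m^{-d}$, the $U_i$ lie in distinct cubes. Given such covariates, averaging over $\xi$ produces exactly the conditional law of a sample from $\bar P$. The mixture therefore converges to $\bar P^{\otimes n}$ in total variation as $m\to\infty$.

Also, $\beta_1^*(P_\xi)-\theta=I^{-1}\int Ak\xi$ has mean zero and variance $O(m^{-d})$. For each $x'>x$, the supremum is thus at least $\bar P(|T-\theta|\ge x')$. Let $x'\downarrow x$. ∎

We apply Lemma 2 to the design (9), with $\hat g\equiv1/2$. Take $0<\vartheta\le1/8$ and functions $J,f$ on $\mathcal U$ such that $|J-A/2|\le1/8$ and $|f|\le r\vartheta/2$. Set

$$\pi=\tfrac12+X_1(J-A/2),\qquad q=\vartheta(X_1J-\pi)=\tfrac\vartheta2(X_1A-1),\qquad g=\tfrac12+f,\qquad k=f/\vartheta.$$

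Then $E[\pi X_1\mid U]=J$, $E[X_1q\mid U]=0$ and $|q|\le\vartheta$. Every $P_\xi$ has propensity in $[1/4,3/4]$ and satisfies Assumptions 1 and 2 for large $L$. Writing $N=Jf$, we obtain

$$\bar P(R=1,Y=y\mid W)=\frac\pi2+(2y-1)X_1N(U),\qquad \theta=\int Af. \tag{S7}$$

It suffices to prove lower bounds for $\theta$ in (S7), over functions $J$ for which Assumptions 3 and 4 hold. The target is now a weighted average of the ratio $N/J$, and the signal $f$ is visible only after multiplication by $J$.

We use the usual testing argument. Suppose that two priors give mixtures at total variation distance at most $1/2$. Suppose also that $\theta\ge G/2$ under the first and $\theta\le-G/2$ under the second, with probabilities tending to one. Testing by the sign of $T$ shows that some $\bar P$ has $\bar P(|T-\theta|>G/3)\ge1/4-o(1)$. We call this a lower bound of order $G$.

### S5 Proof of Proposition 1

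Take $\vartheta=\vartheta_n$, $\sigma=r\vartheta_n/2$ and $t=c(n\sigma^2)^{-1/3}$, so that $t\to0$. In (S7), compare

$$f_\pm=\mp\sigma1\{|u_1+2\lambda|\le t\}.$$

On this slab, $|J|\le t/2$ and $A\le-\lambda$. The conditional probabilities in (S7) are bounded away from zero. The Kullback–Leibler divergence between the two samples is therefore $O(n\int N^2)=O(n\sigma^2t^3)=O(c^3)$.

For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. The two targets are $\pm G$, with $G\ge2\lambda\sigma t\asymp(r\vartheta_n/n)^{1/3}$. ∎

### S6 Proof of Theorem 2

Use (S7) with $\vartheta=1/8$, so that $|f|\le r/16$ is required.

*Step 1: a region where the denominator is small.* Let $0<t\le1$, $u^0=(1/4,0,\dots,0)$ and $\alpha=c_0t^\kappa$, where $c_0$ is a small constant. Define

$$\bar J(u)=\begin{cases}c_0,&t=1,\\ c_0\big(t+\|u-u^0\|^{d/\gamma}\big),&t<1.\end{cases}$$

We use $t<1$ only when $\gamma\nu\le d$. Then $d/\gamma\ge\nu$, so $\bar J$ has bounded Hölder norm.

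Every $J\ge\bar J$ satisfies $|A|\le J^\kappa$ and $\mathrm{Leb}\{J\le x\}\le2^d(x/c_0)^\gamma$. If $J$ also has bounded Hölder norm, Assumptions 3 and 4 hold for large $L$. For small $c_0$, all the functions $J$ used below satisfy $|J-A/2|\le1/8$.

Let $S$ be the cube centred at $u^0$ with side $t^{\gamma/d}/(4d)$. Then $\mathrm{Leb}(S)\asymp t^\gamma$, and on $S$ we have $\bar J\asymp t$ and $A\asymp t^\kappa$.

*Step 2: the exponents $1/2$ and $e_3$.* Take $J=\bar J$ and $f=\pm\sigma1_S$. The divergence between the samples is $O(n\sigma^2t^{2+\gamma})$, and the targets are $\pm G$ with $G\asymp\sigma t^{\gamma+\kappa}$.

For small $c$, the choice $t=1$, $\sigma=cn^{-1/2}$ gives a lower bound of order $n^{-1/2}$. If $\gamma\nu\le d$, the choice $t=(nr^2)^{-1/(2+\gamma)}$, $\sigma=cr$ gives order $n^{-e_3}$. If $(\kappa,\gamma)=(0,1)$, Proposition 1 with $\lambda=\vartheta_n=1/8$ gives order $n^{-e_3}$ for every $\nu$.

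By (7) and (8), this settles the cases $e_*=1/2$ and $e_*=e_3<1/2$.

*Step 3: two priors with matching moments.* Let $b$ be smaller than the side of $S$, with $\tau:=b^\nu\le t$. Place $Q\asymp t^\gamma b^{-d}$ disjoint cubes of side $b$ in $S$. Fix a smooth nonzero function $0\le\phi\le1$ supported inside the unit cube, and let $\phi_j$ be its rescaling to cube $j$. For $z_j\in[0,1]$ and $y_j\in\{-1,1\}$, set

$$J=\bar J+c_0\tau\sum_jz_j\phi_j,\qquad N=\frac{c_0rt}{16}\sum_jy_j\phi_j,\qquad f=N/J.$$

These choices are admissible by Step 1, since $J$ has bounded Hölder norm and $|f|\le r/16$.

Fix an integer $M\ge1$, unrelated to the one in Section 2. Under the priors $\Pi_\pm$, draw independent $B_j\sim\mathrm{Binomial}(M,1/2)$ and put $z_j=B_j/M$ and $y_j=\pm(-1)^{B_j}$. For smooth $F$, the mean value theorem for finite differences gives

$$E_\pm[y_jF(z_j)]=\pm(-2M)^{-M}F^{(M)}(z^*)\quad\text{for some }z^*\in[0,1]. \tag{S8}$$

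Consequently, the moments $E_\pm[z_j^ky_j^l]$ agree unless $l$ is odd and $k\ge M$.

The target is $\theta=\sum_jy_jF_j(z_j)$, where

$$F_j(z)=\frac{c_0rt}{16}\int\frac{A\phi_j}{\bar J+c_0\tau z\phi_j}.$$

Uniformly on $[0,1]$, we have $|F_j|\lesssim rt^\kappa b^d$ and $(-1)^MF_j^{(M)}\asymp rt^\kappa b^d(\tau/t)^M$. By (S8),

$$E_\pm\theta=\pm G,\qquad G\asymp rt^{\gamma+\kappa}(\tau/t)^M,\qquad \frac{\mathrm{Var}_\pm\theta}{G^2}\lesssim\frac1{Q(\tau/t)^{2M}}. \tag{S9}$$

*Step 4: distance between the mixtures.* The law of $W$ is fixed, so we may condition on which cube, if any, contains each observation. The cubes are then independent under either mixture, and the two laws agree outside them.

Use the law with $J=\bar J$ and $N=0$ as a reference. Denote its propensity by $\bar\pi$ and its expectation by $E_0$. An observation in cube $j$ has likelihood ratio $1+z_jV_1+y_jV_2$, where

$$V_1=c_0\tau\phi_jX_1\Big(\frac R{\bar\pi}-\frac{1-R}{1-\bar\pi}\Big),\qquad V_2=\frac{c_0rt}{8}\phi_jX_1\frac{R(2Y-1)}{\bar\pi}.$$

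Under the reference law, conditionally on the cube, these variables are centred and orthogonal. For small $c_0$, their variances satisfy $\ell_1\le\tau^2$ and $\ell_2\le r^2t^2$, and the likelihood ratio is at least $1/2$.

Suppose that the cube contains $m$ observations, and let $\Lambda_\pm$ be the two mixture likelihood ratios. The inner product of the product likelihood ratios at $(z,y)$ and $(z',y')$ is $(1+\ell_1zz'+\ell_2yy')^m$. Expanding this power and using the matching moments gives

$$E_0(\Lambda_+-\Lambda_-)^2\le4\sum_{k\ge M,\ l\ge1}\frac{(m)_{k+l}}{k!\,l!}\ell_1^k\ell_2^l, \tag{S10}$$

where $(m)_i$ is the falling factorial.

Put $\mu_1=nb^d\tau^2$ and $\mu_2=nb^dr^2t^2$, and suppose that both are at most one. The count $m$ is binomial, so $E(m)_i\le(nb^d)^i$. The expectation of (S10) is therefore $O(\mu_1^M\mu_2)$. By the Cauchy–Schwarz inequality and subadditivity over the cubes, the total variation distance between the mixtures satisfies

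$$\mathrm{TV}\lesssim Q(\mu_1^M\mu_2)^{1/2}. \tag{S11}$$

A better bound holds if $nb^d\le1$. Since $\Lambda_\pm\ge2^{-m}$, the squared Hellinger distance in a cube is at most $2^m$ times the right side of (S10). Also $E[2^m(m)_i]\le(2nb^d)^i\exp(nb^d)$. Subadditivity of the squared Hellinger distance gives

$$\mathrm{TV}^2\lesssim Q\mu_1^M\mu_2. \tag{S12}$$

*Step 5: the exponent $e_1$.* Suppose that $e_*=e_1<1/2$, so that $\gamma_d+\nu/d<1/2$. Take $t=1$, $M=1$ and $b=c(nr)^{-2/(2\nu+d)}$. Then $nb^d\le1$, and (S12) gives

$$\mathrm{TV}^2\lesssim n^2r^2b^{2\nu+d}=c^{2\nu+d}.$$

Thus $\mathrm{TV}\le1/2$ for small $c$. Since $\nu<d/2$, we have $Q\tau^2\asymp b^{2\nu-d}\to\infty$. By (S9) and Chebyshev's inequality, we obtain a lower bound of order $rb^\nu\asymp n^{-e_1}$.

*Step 6: the exponent $e_2$.* The remaining case is $e_*=e_2<e_3$. Here $s<1/(2+\gamma)$, which is equivalent to $\gamma\nu<d$. For any $\epsilon'>0$, take $t=\tau=n^{-s-\epsilon'}$ and $b=t^{1/\nu}$.

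Then $b=o(t^{\gamma/d})$, and $Q\asymp t^{\gamma-d/\nu}$ tends to infinity polynomially in $n$. Moreover, $\mu_2\le\mu_1=n^{-\epsilon'/s}$. For a sufficiently large fixed $M$, the bound (S11) tends to zero. By (S9), we obtain a lower bound of order

$$rt^{\gamma+\kappa}=n^{-e_2-(\gamma+\kappa)\epsilon'}.$$

The required size of $L$ does not depend on $M$ or $\epsilon'$. Since $\epsilon'$ is arbitrary, the theorem follows. ∎

### S7 Proof of Theorem 3

Let $T$ be the estimator. Take $q(W)$ with $|q|\le1/L$ and $E[aq\mid U]=0$. Apply Lemma 2 at $P_0$ with $k=x/\sqrt n$, where $x$ is any fixed real number. Because $\gamma_d<1/2$, every $P_\xi$ belongs to $\mathcal P_n$ for large $n$. Also $\theta=\beta_1^*(P_0)$.

The law $\bar P$ is a local alternative to $P_0$ with the bounded score

$$\frac{xRq(Y-g)}{\pi g(1-g)}.$$

By Le Cam's third lemma, $\sqrt n(T-\theta)$ is asymptotically normal under $\bar P$. Its limiting mean is the covariance of this score with the influence function, namely $xI^{-1}E[\omega aq]$. Its limiting variance does not depend on $x$. Lemma 2 and uniform root-$n$ consistency bound this mean uniformly in $x$. Hence $E[\omega aq]=0$.

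For any bounded $F(W)$, we may take $q$ to be a small multiple of $F\,E[a^2\mid U]-a\,E[aF\mid U]$. Since $F$ is arbitrary, it follows that

$$\omega a\,E[a^2\mid U]=a\,E[\omega a^2\mid U]\quad\text{almost surely}.$$

On $\{J(U)\ne0\}$ we have $E[a^2\mid U]>0$, so $\omega a=w(U)a$ there for some function $w$. The equation $E[R\omega a\mid U]=E[a\mid U]$ then gives $wJ=A$. ∎
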